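# Split-First Depth-Next: The Price of Exploring a Graph without Knowing Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cosson, Massoulié and Viennot [1] showed that $k$ robots explore a graph with $m$ edges, radius $D$ and maximum degree $\Delta$ in $2m/k+D^2(\min\{\log\Delta,\log k\}+2)$ rounds, provided that each robot always knows its distance to the origin. We ask what this assumption is worth, for deterministic algorithms with synchronous moves and unrestricted communication. The $\log\Delta$ half of the guarantee survives without it: we explore every graph in $2m/k+O(D^2\log(2\Delta))$ rounds. The $\log k$ half does not. For $\Delta\ge 8$, $D$ above an absolute constant and $3\le k\le\Delta^{D/400}$, every algorithm needs $2m/k+\Omega(D^2\log\Delta)$ rounds on some graph, even if it is told all distances up to an error of one. Hence no guarantee of the form $2m/k+f(k,D)$ exists on general graphs for any $k\ge3$, although such guarantees are known for trees and for two robots. The graphs in this lower bound may have size exponential in $D$. We also show that, for every $k\ge 3$, an overhead of $\Omega(D^2)$ persists on graphs of size polynomial in $k$ and $D$.

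## 1 Introduction

**Problem setting.** A team of $k$ robots is placed at the *origin* of an unknown simple connected graph. It must cross every edge and come back. In each round, each robot crosses one edge or waits. A robot reaching a node sees the name of that node, its ports, and the port of entry. It learns where a port leads only by taking it. All robots share one map, and all algorithms are deterministic.

An execution of $\mathsf T$ rounds on a graph with $m$ edges has *overhead* $\mathsf T-2m/k$. The term $2m/k$ corresponds to a perfectly parallel depth-first search, and it cannot be improved on trees.

The Breadth-First Depth-Next algorithm (BFDN) of [1] has overhead at most $D^2(\min\{\log\Delta,\log k\}+2)$ on trees. Section 4.3 of [1] extends this bound to graphs, assuming that the robots know their distance to the origin. The assumption lets them recognize a breadth-first tree, so it may look like a convenience of that particular algorithm. We ask whether it is needed.

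**Main results.** We determine the optimal overhead without the assumption, up to a constant factor, for three or more robots and in the range of parameters given below.

- Our algorithm Split-First Depth-Next (SFDN) has overhead $O(D^2\log(2\Delta))$ on every graph and for every $k$. It needs no prior information on the graph (Theorem 1).
- For $\Delta\ge8$, $D$ above an absolute constant and $3\le k\le\Delta^{D/400}$, every algorithm has overhead $\Omega(D^2\log\Delta)$ on some graph (Theorem 2). In particular, three robots have unbounded overhead on graphs of constant radius.
- This lower bound still holds if distances are supplied with an additive error of at most one (Proposition 5).
- For every $k\ge3$, an overhead of $\Omega(D^2)$ is unavoidable on graphs with $(kD)^{O(1)}$ edges and unrestricted degree (Theorem 6).

The obstacle is the path of unfinished nodes that a depth-first search leaves behind. Two robots can consume such a path from its two ends without waste, but a third robot has to cut it. In a tree, the path has length at most $D$. In a graph it can have length $\Delta^{\Theta(D)}$, and each halving of it can force a trip of length $\Theta(D)$.

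The lower bounds concern the exact leading term $2m/k$. They do not bound the competitive ratio, and we do not claim them for randomized algorithms.

**Useful context and related works.** Collaborative tree exploration was introduced in [2], and its overhead was first studied in [3]. After [1], the overhead on trees was made linear in $D$ [4], then reduced to $O(kD)$ [5], and recently to $O(D\log^2k)$ [6]. The last bound is optimal in the asynchronous model [7]. Subtree-size predictions, another form of side information, are studied in [8].

Much less is known for graphs. Brass, Vigan and Xu [9] obtain overhead $2n(\log k+1)$ on graphs with $n$ nodes. Theorem 1 improves on this when $D^2\log\Delta=o(n\log k)$. Dereniowski et al. [10] visit all nodes in $O(D)$ rounds with $k\ge Dn^{1+\varepsilon}$ robots. Cosson [11] shows that two robots explore any graph and return in $m+D$ rounds, so the condition $k\ge3$ in our lower bounds is necessary.

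The $\Omega(D^2)$ lower bound of Disser et al. [12] is proved on trees and uses $k=n$ robots. By [4], no such bound holds on trees when $k$ is fixed. We know of no earlier result that separates the overhead on graphs from the overhead on trees.

We reuse several ideas. Backtracking from known nodes comes from [1, 3], and exchanging the identities of robots that cross each other comes from [1]. Splitting a depth-first stack to occupy an idle worker goes back to [13]. Potentials that decay exponentially with depth are standard in work stealing [14], and [10] treats a graph through its walks from the origin. Consuming a trail from both ends is the idea of [11]. Games are used in [1, 4] to prove upper bounds, and adversaries that adaptively terminate branches appear in [12, 15].

**Structure of paper.** Section 2 presents SFDN. Section 3 analyzes a two-player game and derives the matching lower bound from it. Section 4 treats approximate distances and graphs of polynomial size.

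**Notations.** Logarithms are natural unless a base is given. The *radius* $D$ is the largest distance from the origin to a node. A port of a discovered node is *dangling* if its edge has never been crossed. *Known* paths and distances use only edges that have been crossed. A *robot-round* is a pair formed by a robot and a round.

## 2 The Split-First Depth-Next algorithm

**Theorem 1.** *For every $k\ge1$, SFDN explores any graph with $m\ge1$ edges, radius $D$ and maximum degree $\Delta$ in at most*
$$\frac{2m}{k}+900\,D^2\log(2\Delta)$$
*rounds. It does not need to know $m$, $D$, $\Delta$ or any distance in advance.*

**Routes.** Each robot holds a *route*, which is a list of instructions. A *move* crosses a known edge. A *probe* takes a dangling port, and is treated as a round trip when reading the rest of the route. Every dangling port appears in exactly one probe of exactly one route.

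**Weights.** The algorithm maintains an integer $R\ge1$. Imagine a walker that starts at the origin and makes at most $R+1$ trials. In each trial it dies with probability $1/2$, and otherwise picks a uniformly random port of its current node. If that port is dangling, the walker stops there. If not, it crosses the edge.

The *weight* $w(p)$ of a dangling port $p$ is the probability that the walker stops at $p$. We let $\Phi$ be the total weight of the dangling ports. Some dangling ports will be marked as *reserved*. The *load* of a robot is the total weight of the unreserved ports in its route.

**Split-First Depth-Next algorithm.** A robot that has work performs a depth-first search. A robot that has none takes over the second half, measured by weight, of the most loaded route.

```
Algorithm 1: SFDN

Give Robot_1 the probes of all ports of the origin; R ← 1
while some port is dangling do
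    while Φ = 0 do R ← 2R
    while some Robot_i has an empty route and some load is positive do
        SPLIT(i)
    Each robot with a non-empty route removes its first instruction
        and crosses the corresponding edge
    Apply DN to each edge that has just been probed
    Delete the probes of ports that are no longer dangling
Send all robots to the origin along shortest paths

procedure SPLIT(i)
    Take a route of maximum load x
    Let p be its first unreserved probe at which the cumulated
        weight of unreserved probes reaches x/2
    Transfer p and all later instructions to Robot_i, and reserve p
    Prepend a shortest known path from Robot_i to the node of p (a trip)

procedure DN(edge probed from u to v)
    if the edge was also probed from v in this round then
        the two robots exchange their routes
    else
        prepend the move from v to u to the route of the robot
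        if v is newly discovered and its ports are not yet assigned then
            prepend to that route the probes of the dangling ports of v
```

### 2.1 Analysis of SFDN and proof of Theorem 1

**Claim 1.** *While $R$ is fixed, the weight of a dangling port never decreases. If ports of total weight $z$ cease to dangle in a round, then $\Phi$ decreases by at least $z/2$. Whenever $\Phi>0$, we have $(2\Delta)^{-(R+1)}\le\Phi\le 1/2$. Finally, $R<2D$ at all times.*

*Proof.* Run the walker with the same random choices before and after the round. Its fate changes only if it used to stop at a port that has just ceased to dangle. It then crosses that edge, and with probability at least $1/2$ it never picks another port. This proves the first two statements.

Every trajectory that stops at a port has probability at least $(2\Delta)^{-(R+1)}$, and the walker dies in its first trial with probability $1/2$. This proves the third.

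If some edge is uncrossed, follow a shortest path from the origin to one of its endpoints, and then the edge itself. The first uncrossed edge on this walk starts at known distance at most $D$. Hence $\Phi>0$ as soon as $R\ge D$. ∎

**Claim 2.** *Every trip has length at most $2R$. A port reserved in round $t$ ceases to dangle by round $t+2R$.*

*Proof.* Every route ends at known distance at most $R$ from the origin, where an empty route ends at the position of its robot. Indeed, SPLIT creates only one new end, at the node of $p$, and $w(p)>0$. A trip therefore joins two nodes at known distance at most $R$ from the origin.

The reserved probe comes right after the trip. Later splits of this route only remove instructions located after that probe. ∎

**Correctness and termination.** The splitting loop is finite, since each iteration reserves a new port. If a split occurs, a new edge is soon crossed by Claim 2. If none occurs, a robot that owns a dangling port eventually reaches its first probe. Thus all edges are crossed in finite time, and the return to the origin takes at most $D$ more rounds.

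**Time complexity.** Each edge accounts for at most two robot-rounds: one probe and one move back, or two opposite probes. Every other robot-round of the main loop is spent on a trip or waiting, and we call it *idle*.

Divide the main loop into *periods*. A period that starts with $\Phi=\Phi_0>0$ ends with the first round after which $\Phi\le\frac78\Phi_0$. The value of $R$ is constant during a period.

**Claim 3.** *A period contains at most $11kR$ idle robot-rounds.*

*Proof.* Let $y=\Phi_0/(4k)$, and let $P$ be the set of ports that cease to dangle during the period, before its last round. By Claim 1, their final weights sum to less than $\Phi_0/4=ky$.

Call a round *early* if it is not among the last $2R+1$ rounds of the period. By Claim 2, any port that is in the reserved state during an early round belongs to $P$. Throughout the early rounds, the loads therefore sum to at least $(\frac78-\frac14)\Phi_0\ge2ky$. The maximum load is thus at least $2y$, and no robot waits.

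Let $\Psi=\sum_i\min\{x_i,y\}$, where $x_i$ is the load of robot $i$. It lies in $[0,ky]$. An early split at $p$ replaces the loads $x\ge2y$ and $0$ by two loads that are each at least $x/2-w(p)$. It therefore increases $\Psi$ by at least $y-2w(p)$. Apart from splits, $\Psi$ decreases only when an unreserved port ceases to dangle, and then by at most its weight.

In early rounds, all the ports just mentioned are distinct elements of $P$. The number $N$ of early splits thus satisfies $Ny-2ky\le ky$, that is, $N\le3k$.

These trips, and the at most $k$ trips in progress when the period starts, take at most $8kR$ robot-rounds. The last $2R+1$ rounds contain at most $3kR$ robot-rounds. ∎

By Claim 1, the number of periods with a given value of $R$ is at most $(R+1)\log(2\Delta)/\log(8/7)\le15R\log(2\Delta)$. The values of $R$ are powers of two below $2D$, so their squares sum to at most $16D^2/3$. Therefore
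$$k\mathsf T\le 2m+880\,kD^2\log(2\Delta)+kD,$$
which proves Theorem 1.

## 3 A 2-player zero-sum game with tokens and crumbs

This section shows that Theorem 1 is tight.

**Theorem 2.** *There are absolute constants $c>0$ and $D_0$ such that the following holds for $D\ge D_0$, $\Delta\ge8$ and $3\le k\le\Delta^{D/400}$. Every deterministic algorithm for $k$ robots has overhead at least $cD^2\log\Delta$ on some graph of radius at most $D$ and maximum degree at most $\Delta$.*

Taking $D=D_0$ and letting $\Delta$ grow rules out every guarantee $2m/k+f(k,D)$ with $k\ge3$.

**Game description.** The *board* is a connected graph with a root, and each of its nodes is *open* or *closed*. It carries $k$ tokens. Initially it consists of the root alone, which is open. In each *turn*, the adversary plays one of the following actions and the player replies.

- **Close**$(v)$ closes an occupied node $v$.
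- **Extend**$(u)$ attaches a new open node to $u$ and *drags* a token from $u$ to it.
- **Merge**$(u,v)$ applies to two distinct non-adjacent nodes other than the root. It adds the edge $uv$, drags the token of $u$ to $v$, and closes $v$.
- **Reset** restores the initial board. It is allowed while the root is open.

A drag from a node other than the root leaves a *crumb* on that node. The arguments of Extend and Merge must be *ready*, as defined below.

A reply is a sequence of *steps*, each moving one token across one edge, after which all tokens are on open nodes. A token that steps on a crumb eats it. The walk of a token during a reply is *free* if it is empty, or if it is a single step from a closed node to a crumb or to the root. Any other walk is *costly*, and the player pays its length. The player may also make a voluntary integer payment. A turn is *free* if nothing is paid, and *costly* otherwise.

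An occupied open node is *ready* if it is the root, or if a token entered it during the current streak of free turns. By induction, a node with a crumb is open and unoccupied, and a ready node other than the root carries exactly one token.

**Goal of the game.** The adversary stops as soon as the payments reach a target $W$. We say that it *wins $W$ with parameters $(Z,h,b)$* if, against every player, this happens within $Z$ turns, and until then:

- there is always an open node;
- all nodes are within distance $h$ of the root;
- each node other than the root is the source of at most $b$ drags;
- at most one Merge has its target adjacent to the root.

From now on, $k\ge3$ and $\ell\ge4$ are integers, and $s=\lfloor(k+1)/4\rfloor$. Note that $s\ge k/6$ and $2s\le\lceil k/2\rceil$.

**Theorem 3.** *For every integer $\lambda\ge1$, the adversary wins $W=s\ell\lambda$ with parameters $(60k\ell^2W^22^\lambda,\ \ell+2,\ 2)$.*

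We first describe three tools, for an arbitrary target $W$.

**Building a thread.** Given an integer $L$, the adversary plays Extend(root), creating a node $q_1$. Then, for $i=1,\dots,L$, it proceeds as follows.

1. If $i\ge\ell+2$, it builds a *leg*. It drags a second token from the root along new nodes $a_1,\dots,a_\ell$, plays Merge$(q_i,a_\ell)$, and closes $a_{\ell-1},\dots,a_1$ in this order.
2. If $i<L$, it plays Extend$(q_i)$, creating $q_{i+1}$.

After any costly turn, it plays Reset and starts again. Once the construction is complete, it closes the root.

These actions are legal while the turns are free. Indeed, the only free reply to the Merge puts one token on $q_i$ and the other on $a_{\ell-1}$, and the latter must then walk down the leg to the root.

There are at most $W$ tries, each of at most $3\ell L$ turns. Each node other than the root is the source of at most two drags. All nodes are within distance $\ell+2$ of the root, and those that have held a crumb are within distance $\ell+1$.

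When the root is closed, the open nodes are $q_1,\dots,q_L$, and $L-1$ of them hold crumbs. The distance $d$ on the board satisfies $d(q_i,q_j)\ge\min\{\ell,|i-j|\}$, because any shortcut runs through a whole leg.

**Strands.** From then on, the adversary keeps the open nodes partitioned into *strands*. The nodes of a strand have distinct integer labels $\pi(v)$. Let $\rho(u,v)=\min\{\ell,|\pi(u)-\pi(v)|\}$ if $u,v$ lie in the same strand, and $\rho(u,v)=\ell$ otherwise. This is a metric, and we maintain
$$d(u,v)\ge\rho(u,v)\quad\text{for all open nodes }u,v.\tag{1}$$
Initially there is one strand, with $\pi(q_i)=i$. Inequality (1) is preserved by:

- closing a node;
- *cutting* a strand in two at a gap of $\ell$ consecutive unused labels, which leaves $\rho$ unchanged;
- *joining* two strands after translating or reflecting their labels to make them disjoint, which does not increase $\rho$;
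- attaching to $u$ a new node with the unused label $\pi(u)+1$, or adding an edge between nodes of a strand with consecutive labels.

In the last case the new edge has $\rho$-length $1$, so the triangle inequality gives (1).

Apply (1) just before a node is closed. It shows that a walk of length $r<\ell$ keeps a token in its strand and changes its label by at most $r$. A free step changes the label by exactly one.

**Spreading.** An *attempt* to spread a set of tokens treats them one after the other. For each token, the adversary closes the node under it $\ell$ times in a row. The attempt is abandoned at the first costly turn, and attempts are repeated until one succeeds.

During the free turns of an attempt, a token that has moved is alone on its node, so it moves again only when it is treated. Hence every token makes at most $\ell+1$ free steps per attempt.

In a successful attempt, each treated token performs a *run*. It visits $\ell+1$ nodes with consecutive labels in monotone order, eats $\ell$ crumbs, and leaves $\ell$ closed nodes behind. Different runs are disjoint. The adversary cuts the strands at the resulting gaps. Each treated token is then alone on a ready node, at an extreme label of its strand. In particular, **after all $k$ tokens are spread, at least $\lceil k/2\rceil\ge2s$ strands are occupied.**

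Once the thread is built, call a crumb *lost* if it is eaten in the reply to Close(root), during an attempt, or by a costly walk. If the payments are below $W$ and at most $3W$ attempts have begun, the number of lost crumbs is at most
$$1+3Wk(\ell+1)+W\le5k\ell W.\tag{2}$$

*Proof of Theorem 3.* The adversary builds a thread with $L=6k\ell W2^\lambda$ and plays $s\lambda$ stages. In each stage it spreads all tokens, selects an occupied strand $S$ with the fewest crumbs, and picks a token in $S$. It closes the node under this token repeatedly, until the token is outside $S$.

The walk that leaves $S$ costs at least $\ell$. The payments therefore reach $W$ by the end of the last stage.

The strand $S$ holds at most a fraction $1/(2s)$ of the crumbs, and the free steps made while expelling the token stay in $S$. At most $W$ attempts fail and at most $s\lambda\le W$ succeed, so (2) applies. Since $(1-\frac1{2s})^s\ge\frac12$, the number of crumbs remains at least
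$$(L-1)2^{-\lambda}-5k\ell W>0$$
while the payments are below $W$. An open node thus always exists.

After the thread is built, every action closes one of its $L$ nodes. The number of turns is at most $3\ell LW+L\le10\ell LW=60k\ell^2W^22^\lambda$. No Merge has its target adjacent to the root, and the other conditions were checked with the thread. ∎

### 3.1 Connection to exploration

**Lemma 4.** *Suppose that the adversary wins $W>12$ with parameters $(Z,h,b)$. Let $\Delta\ge\max\{8,2b+3\}$ and $B\ge\max\{100,k,W,Z,\Delta\}$ be integers. Let $\mathcal G$ be the class of graphs with maximum degree at most $\Delta$, radius at most $h+20\log_\Delta B$, and at most $B^{10}$ edges. Then every deterministic algorithm has overhead at least $W/(12k)$ on some graph of $\mathcal G$.*

*Proof.* Let $\omega=W/12$, and suppose that an algorithm satisfies $k\mathsf T-2m<\omega$ on all of $\mathcal G$. We build a graph while the algorithm runs, deciding where each dangling port leads when it is selected. The robots act as tokens, and large pendant trees keep them busy while their tokens should stay still.

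**The graph.** The origin has $\Delta-1$ ports. Every other node is a leaf or has $\Delta$ ports. There are three kinds of nodes.

- The *hub* is a tree of depth $g_0$ rooted at the origin. As a whole, it stands for the root of the board. At each hub node, the last port to be taken leads to a leaf, with ties broken arbitrarily. The other $\Delta-2$ new ports lead to hub nodes, except at depth $g_0$, where they are called *exits*. We take the least $g_0$ that gives more than $5B^2$ exits. The hub then has at most $10B^2$ nodes.
- *Board nodes* are the nodes of the board other than its root. Each board edge at the root uses its own exit. A board abandoned by Reset stays in the graph, and its board nodes are treated as closed.
- A *well* is a tree hanging by one edge from a hub node or a board node. Wells of the hub are regarded as wells of the root. A *live* well unfolds as a complete $(\Delta-1)$-ary tree of depth $g=\lceil8\log B/\log(\Delta-1)\rceil$. Once a well is *drained*, all its remaining dangling ports lead to leaves. A leaf attached to a hub node or a board node counts as a drained well.

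We run the construction for $B^7$ rounds, which is too short to exhaust a live well. From $\Delta\ge8$ and $B\ge\max\{100,\Delta\}$ we get $g+1\le B$ and $g_0+g+1\le20\log_\Delta B$.

**Running the game.** A robot located at a current board node $v$, or in a well of $v$, has its token on $v$. Every other robot has its token on the root.

A *step* is any crossing of a board edge, current or abandoned, other than the drag that creates it. The steps on the current board form the replies of the player, with simultaneous steps ordered arbitrarily. An *escape* occurs when a robot leaves a live well, and it counts as a voluntary payment of $1$.

At the start of a round, if all tokens are on open nodes, we ask the winning strategy for its next action, as though the current reply were over. A Close or a Reset is played at once, and we repeat this test. If the strategy asks for a drag from $u$, this drag is *pending* for the round. We then drain all wells of closed nodes, and all wells of $u$ if a drag from $u$ is pending.

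If some robot now selects a dangling port of $u$ (an exit, if $u$ is the root), the pending drag is played with that robot and that port. It is ordered before the steps and escapes of the round. For Merge$(u,v)$, the new edge ends at a dangling port of $v$ that no robot has selected.

Every other newly taken exit or port of a board node leads to a new live well if its node was open when it was selected, and to a leaf otherwise.

**Claim 4.** *A ready board node has a dangling port that no robot selects in the current round. Every open board node has a dangling port or a live well.*

*Proof.* Let $v$ be ready, and call *stay* a maximal interval during which it carries a token. The current stay began with the creation of $v$ or with the eating of a crumb. In the latter case, the previous stay ended with a drag, when $v$ was also ready. By induction, during each stay the token was alone and nothing was paid.

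In a stay, the robot opens at most one well. Indeed, it does not escape, so it comes out only after a drag from $v$ has become pending. That drag remains pending until it is played, because any further step on the current board, or any escape, would be paid for.

Counting the port of entry and the current round, at most $2b+2<\Delta$ ports of $v$ have thus been used or selected. This proves the first statement.

If an open board node has no dangling port, its last port opened a live well. The node has not been ready since, so this well has not been drained. ∎

In particular, every Merge can be carried out. We prove by induction that, after any $t\le B^7$ rounds, the payments are below $W$ and some port is dangling, so that the construction can continue.

Let $G_t$ be the graph obtained after $t$ rounds by letting all remaining dangling ports lead to leaves. It has at most $\Delta(1+kt)\le B^{10}$ edges and radius at most $g_0+h+g+1$, so $G_t\in\mathcal G$. The execution of the algorithm on $G_t$ begins with the $t$ rounds that we have constructed. All counts below refer to this complete execution.

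**Excess.** The *excess* of a node is the number of robot-rounds starting at it, minus its degree. The excesses sum to $k\mathsf T-2m<\omega$. We check that none of them is negative.

Every well edge is a bridge, so it is crossed in both directions. Call *repeat* any crossing of a well edge after the first one in the same direction. The excess of a well node is then the number of waits and repeats starting there.

At a hub node, every edge except the one to its parent is first crossed from that node. Unless the node is the origin, the robot returning from its last leaf must leave it once more. Its excess is therefore non-negative.

Consider a board node $v$. Let $\alpha(v)\in\{1,2\}$ and $\beta(v)$ count the drags into and out of $v$, and let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ count the steps. No robot starts or ends at $v$, so we may set
$$x(v)=\mathrm{out}(v)-\alpha(v)=\mathrm{in}(v)-\beta(v).$$
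The excess of $v$ is $x(v)$ plus the number of waits and repeats starting there. By Claim 4, each drag out of $v$ leaves a dangling port behind, so its crumb is eventually eaten. For this count we leave crumbs in place on abandoned boards and after round $t$. Hence $x(v)$ is the number of steps into $v$ that eat no crumb, and $x(v)\ge0$.

Let $X=\sum_v x(v)$, and let $Y$ be the number of escapes. A well still has a dangling port after an escape, so its top edge is crossed upwards again later. Thus $Y$ is at most the total excess of the well nodes, and
$$X+Y<\omega.\tag{3}$$

**Claim 5.** *At most $X+1$ steps leave the hub, and the payments are below $W$.*

*Proof.* Every robot that leaves the hub comes back. The number of steps leaving the hub is therefore the number of steps entering it, minus the number of drags from it. Each such drag creates one board node adjacent to the hub, and at most one of these nodes has $\alpha(v)=2$. The difference is thus at most $\sum(\mathrm{out}(v)-1)\le X+1$, where the sum is over these nodes.

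Next, at most $x(v)$ steps of the game leave a board node $v$ while it is open, because at least $\alpha(v)$ steps leave it afterwards. If $v$ is closed by Close or Merge, it carries at least $\alpha(v)$ tokens at that time, and they must leave. If $v$ is still open at a Reset or after round $t$, then $\alpha(v)=1$. By Claim 4, some robot is later at $v$ or in one of its wells, and it must leave.

Call a step *irregular* if it leaves the hub, leaves an open board node, or enters a board node without eating a crumb. The game contains at most $3X+1$ irregular steps. A costly walk of length one consists of an irregular step. Of two consecutive steps in a walk, at least one is irregular, whether the node between them is the root, open or closed.

A costly walk of length $r$ thus contains at least $r/3$ irregular steps. By (3), the payments are at most $9X+3+Y<9\omega+3<W$. ∎

In particular, at most $Z$ actions are played. Call *event* an action, a step or an escape. There are at most $\sum_v\mathrm{out}(v)+X+1\le Z+2X+1$ steps, hence at most $3B$ events.

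**Claim 6.** *Some port is dangling after round $t$.*

*Proof.* The strategy keeps some node open. If this is a board node, Claim 4 applies. Suppose that it is the root.

Let a robot take new exits in rounds $t_1<t_2$. In between, it came back by a step, by an escape, or from a drained well. In the last case, a drag from the root became pending after round $t_1$. Unless another event intervenes, this drag is played by round $t_2$. In all cases, an event occurs in a round of $(t_1,t_2]$.

At most $k(3B+1)<5B^2$ exits have therefore been taken, and the hub is not exhausted. ∎

This completes the induction. We now take $t=B^7$ and show that the construction cannot have lasted that long.

**Counting rounds.** Call a round *quiet* if it contains no event, wait or repeat, and no robot starts it at a hub node. By the bounds on events and excesses, at most $3B+10B^2\Delta+\omega<11B^3$ rounds are not quiet.

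During consecutive quiet rounds, the position of the game does not change. Either some token is on a closed node, or a drag from some node $u$ is pending. Follow a robot whose token is on that closed node, or on $u$. In each of these rounds, it crosses an edge of a drained well in a new direction.

At the start of these rounds, call a discovered well node *unfinished* if it has a dangling port or a robot in its subtree. At most $k(g+1)$ well nodes have a robot in their subtree. Every other unfinished node must be entered and left again, so it has positive excess. There are fewer than $\omega$ of those.

Each edge crossed by our robot is incident to an unfinished node, or to the one board node that the robot can visit. The number of consecutive quiet rounds is therefore at most
$$2\Delta\big(k(g+1)+\omega+1\big)<3B^3.$$
It follows that $t\le33B^6<B^7$, a contradiction. ∎

*Proof of Theorem 2.* Apply Theorem 3 with $\ell=\lfloor D/4\rfloor$ and $\lambda=\lfloor D\log_2\Delta/100\rfloor$. For $D$ above an absolute constant, $W>12$ and
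$$Z\le60k^3\ell^4\lambda^22^\lambda\le D^6\Delta^2\Delta^{7D/400}\le\Delta^{D/40}.$$
Apply Lemma 4 with $B=\max\{Z,\Delta\}$. The resulting graph has radius at most $D/4+2+D/2\le D$, and the overhead is at least $W/(12k)\ge\ell\lambda/72=\Omega(D^2\log\Delta)$. ∎

## 4 Extensions of the lower bound to alternative settings

### 4.1 Approximate distances

Let $\delta(v)$ be the distance from $v$ to the origin. When it is known exactly, the overhead is at most $D^2(\log k+2)$ whatever the degree [1]. An error of one is enough to lose this guarantee.

**Proposition 5.** *Theorem 2 remains true if, on discovering a node $v$, the robots receive an adversarially chosen estimate $\hat\delta(v)\in\{\delta(v)-1,\delta(v)\}$.*

*Proof.* The strategy of Theorem 3 creates nodes only while building a thread. In the construction of Lemma 4, give each hub node its depth as its estimate. Set $\hat\delta(a_j)=g_0+j$ on legs and $\hat\delta(q_i)=g_0+\min\{i,\ell+1\}$ on threads. Give each well node the estimate of its parent plus one.

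In every graph $G_t$, the origin has estimate $0$ and the estimates of adjacent nodes differ by at most one. Hence $\hat\delta\le\delta$.

Conversely, $\delta=\hat\delta$ on the hub, on the legs, and at each $q_i$ that has $i\le\ell+1$ or has been merged into a leg. Any other $q_i$ is the last node of its thread, and its predecessor is of the previous kind. Thus $\delta\le\hat\delta+1$ on hub nodes and board nodes, and wells inherit this inequality.

The estimates do not depend on $t$, so the proof of Lemma 4 applies unchanged. ∎

### 4.2 Graphs of polynomial size

The thread in Theorem 2 has length exponential in $D$. One could hope that on smaller graphs the overhead is nearly linear in $D$, as it is on trees. This is not the case.

**Theorem 6.** *There is an absolute constant $c'>0$ such that the following holds for all $k\ge3$ and $D\ge30$. Every deterministic algorithm for $k$ robots has overhead at least $c'D^2$ on some graph of radius at most $D$ with at most $(kD)^{60}$ edges.*

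For fixed $k\ge3$, this excludes every overhead of the form $D^{2-\varepsilon}(\log m)^{O(1)}$. Since $\Delta\le m$, Theorem 1 matches it on these graphs up to a factor $O(\log(kD))$.

The adversary now recycles the strands instead of destroying them. While one token consumes a strand, a second token rebuilds it just behind, at most one level deeper.

**Lemma 7.** *The adversary wins $W=s\ell^2$ with parameters $(Z,\ 2\ell+2,\ Z)$, where $Z=60k\ell^2W^2$.*

*Proof.* The adversary builds a thread with $L=6k\ell W$ and plays $\ell$ *epochs*.

**An epoch.** It spreads all tokens, selects $2s$ occupied strands with one token in each, and groups them into $s$ pairs. It joins the two strands of each pair into one strand $S$. The first receives labels at most $-1$, with its token at $-1$. The second receives labels at least $1$, with its token at $1$. Each pair has a *cursor* $j$, initially $0$.

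A pair is *done* once its two tokens have paid a total of $\ell$ since the joining. Until then, both tokens stay in $S$. The adversary treats the pairs one after the other, alternating the following procedures until the current pair is done.

- **Separate.** Spread the two tokens. We show below that their runs head away from each other, so the cuts divide $S$ into a left, a middle and a right part. Set the middle part aside as a strand of its own. Choose $j$ so that the right token has label $j+1$. Translate the left part so that the left token has label $j-1$, and join it with the right part to form the new $S$.
- **Zip.** Play Extend at the left token, giving label $j$ to the new node. Merge this node into the node of label $j+1$. A free reply puts the tokens at labels $j$ and $j+2$. Increase $j$ by one and repeat. Return to Separate at the first costly turn.

These operations preserve (1), and Zip only acts on ready nodes.

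**Invariants.** The *lag* of a token is the number of crumbs of $S$ whose label lies strictly between its own label and $j+\frac12$. As long as the pair is not done, the following hold.

(i) The two lags sum to at most what the two tokens have paid since the joining, hence to less than $\ell$.

(ii) No crumb has been dropped during this epoch on a node of $S$ with label above $j$.

Both lags are zero at the joining, at the end of Separate, and after each drag or increment in Zip. No crumb is dropped in $S$ at any other time. A free step does not increase a lag, and a costly walk increases it by at most its length. This proves (i).

Consider now a successful attempt in Separate. By (i), fewer than $\ell$ crumbs lie between the starting nodes of the two runs. This also holds if the tokens began the attempt on the same node, since the runs then start at consecutive labels. The runs are disjoint and each eats $\ell$ crumbs, so they head away from each other.

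The right token has lag less than $\ell$, so it ends at a label above the old cursor. Separate therefore preserves (ii). So does Zip, which drops crumbs only at labels $j-1$ and $j$.

**Depth.** Suppose that, at the start of an epoch, all nodes that have ever held a crumb are within distance $r$ of the root. In Zip, both tokens reached their nodes by eating crumbs. By (ii), the crumb at the target of a Merge predates the epoch. The new node is thus within distance $r+1$ of the root when it receives its crumb.

So $r$ grows by at most one per epoch, from $\ell+1$ to at most $2\ell+1$. Each new node is created next to a crumb, so all nodes stay within distance $2\ell+2$.

**Crumbs.** Every attempt is the first of an epoch, is the first for a pair, or follows a costly turn. There are thus at most $3W$ attempts. An iteration of Zip drops at least as many crumbs as its free steps eat. By (2), at least $L-1-5k\ell W>0$ crumbs remain while the payments are below $W$.

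**Turns and payments.** After the thread is built, at most $W$ Extend actions are not followed by a Merge. There are therefore at most $L+W\le2L$ open nodes at any time, and at most $2L$ Close actions in total. By (ii), each Merge closes a node that was open when its epoch began, so there are at most $2\ell L$ of them.

The whole game thus has at most $3\ell LW+4\ell L+3L\le10\ell LW=Z$ turns. Each completed epoch costs the player at least $s\ell$, so the payments reach $W$ by the end of the last epoch.

Finally, $q_1$ is the only open neighbour of the root once the thread is built, and a Merge closes its target. At most one Merge therefore has its target adjacent to the root. ∎

*Proof of Theorem 6.* Apply Lemma 7 with $\ell=\lfloor(D-22)/2\rfloor\ge4$, so that $W\ge16$. Then apply Lemma 4 with
$$\Delta=B=2Z+3\le123k^3\ell^6\le(kD)^6.$$
The resulting graph has radius at most $2\ell+22\le D$ and at most $(kD)^{60}$ edges. The overhead is at least $s\ell^2/(12k)\ge\ell^2/72$. ∎
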